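\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\detp}{\operatorname{det}_{+}}
\newcommand{\Smin}{\Sigma_{\min}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Mean Number of Stationary Points, Ground State Energy and\\
Glass Transition in Gaussian Landscapes without Isotropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an $N$-dimensional quadratic well perturbed by a stationary Gaussian potential. The covariance is arbitrary, apart from uniform bounds on the moments of its spectral measure up to sixth order. We prove that, as $N\to\infty$, five properties hold or fail together: the mean number of stationary points is $e^{o(N)}$; the mean number of minima is $e^{o(N)}$; the ground state energy equals its replica-symmetric (Larkin) value up to $o(N)$; the harmonic response of the ground state accounts for all but a vanishing fraction of its mean response to a force; and two explicit functionals of the fourth spectral moments tend to zero. The coincidence of the complexity transition with the zero-temperature glass transition, observed by Fyodorov for isotropic disorder, therefore holds throughout this class. The proof uses no Parisi formula, and all estimates are uniform in the dimension.
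\end{abstract}

How much does the mean number of stationary points of a random function of many variables say about a typical sample? This mean is often the only characteristic of a rugged landscape that can be computed, and its exponential growth is widely taken as a sign of glassiness. The standard testing ground for this idea is
\begin{equation}\label{model}
\cH(x)=\tfrac12\,x\cdot Kx+V(x),\qquad x\in\R^N,
\end{equation}
where $K$ is positive definite and $V$ is a centered stationary Gaussian field,
\begin{equation}\label{cov}
\E\,V(x)V(y)=\mathcal C(x-y)=\int\cos\big(k\cdot(x-y)\big)\,\nu(dk).
\end{equation}
For $K=\mu I$ and $\mathcal C(z)=Nf(|z|^2/2N)$, Fyodorov \cite{F} showed that the mean number of stationary points grows exponentially exactly when $\mu^2<f''(0)$. He noticed that the replica-symmetric solution of M\'ezard and Parisi \cite{MP} breaks down at the same point, and suggested that the abundance of stationary points is the cause.

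The same coincidence has since been found for other confining potentials \cite{FW}, for elastic manifolds \cite{FLD} and for superpositions of random plane waves \cite{waves}. The closest rigorous results are due to Ben Arous, Bourgade and McKenna \cite{BBM} and to Ben Arous and Kivimae \cite{BK}. The former computed the complexity for isotropic disorder in an anisotropic well, and for manifolds on a fixed lattice with a diverging number of components. The latter deduced from a Parisi formula that replica symmetry of these manifolds breaks at the same mass. Related results for isotropic fields and spherical spin glasses appear in \cite{triv}. These rigorous works rely on rotational invariance of the disorder within a bounded number of blocks, which makes the models solvable. They leave open whether the agreement of the two thresholds survives without such symmetry. There is reason for doubt, because a mean count can be dominated by rare samples \cite{rare}, whereas the ground state energy is self-averaging.

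We show here that it does survive. A linear change of variables reduces \eqref{model} to $K=I$, which we assume from now on. Our only hypothesis, imposed in these variables, is that for some $L\ge1$ independent of $N$
\begin{equation}\label{A}
\nu(\R^N)\le LN,\qquad \int(1+|k|^4)\,kk^T\,\nu(dk)\le L\,I .
\end{equation}
Inequalities between symmetric matrices are meant in the sense of quadratic forms. Condition \eqref{A} says that the variance of $V$ is at most extensive and that its first three derivatives have bounded strength in every direction. It covers Fyodorov's model when $f'''(0)$ is finite. It also covers elastic manifolds with a fixed positive mass and any number of components, and plane waves with deterministic wave vectors. These examples are discussed at the end.

Let $N_{tot}$ and $N_{\min}$ be the numbers of stationary points and of local minima of $\cH$. The corresponding (annealed) complexities are
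\[
\Sigma=N^{-1}\ln\E N_{tot},\qquad \Smin=N^{-1}\ln\E N_{\min}.
\]
We compare them with two characteristics of the global minimizer $x_*$. Put $\Lambda=\int kk^T\nu(dk)$. Replacing $V$ by a constant Gaussian force with covariance $\Lambda$ gives Larkin's model, whose mean ground state energy is $E_0=-\frac12\tr\Lambda$. This is the value predicted by replica symmetry and by dimensional reduction \cite{MP,Larkin}. Define
\begin{equation}\label{Ga}
\Gamma=\frac1N\big(\E\min\cH-E_0\big),\qquad
\alpha=1-\frac1N\,\E\tr\big[\nabla^2\cH(x_*)\big]^{-1}.
\end{equation}
By stationarity, a force $w$ displaces the ground state by exactly $w$ on average. Thus $\alpha$ is the fraction of the mean response that the harmonic approximation misses, which in physical language is carried by jumps of the ground state. The number $\Gamma$ describes typical samples, since $\min\cH$ has variance at most $\mathcal C(0)\le LN$.

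The explicit criterion involves the following linear map on symmetric matrices and its quadratic form:
\[
S(B)=\int(k\cdot Bk)\,kk^T\,\nu(dk),\qquad [B]^2=\tr BS(B).
\]
Set
\begin{gather}
\kappa=\frac1N\iint(k\cdot k')^4\,\nu(dk)\nu(dk'),\qquad
\Delta=\frac1N\max_{0\le B\le I}\big\{\tr S(B)^2-[B]^2\big\},\label{kD}\\
\Phi=\frac1{2N}\max_{0\le B\le I}\big\{\ln\det\big(I+S(B)^2\big)-[B]^2\big\}.\label{Phi}
\end{gather}
Roughly, $\kappa$ measures how much of the disorder is concentrated around individual directions, and $\Delta$ measures a collective instability of de Almeida--Thouless type.

\medskip\noindent
{\bf Theorem 1.} {\it Fix $L\ge1$. Under \eqref{A} the five numbers
\[
\Sigma,\qquad \Smin,\qquad \Gamma,\qquad \alpha,\qquad \kappa+\Delta
\]
are non-negative. For every $\varepsilon>0$ there is $\delta=\delta(L,\varepsilon)>0$ such that, for every $N\ge1$ and every $\nu$ satisfying \eqref{A}, if one of them is at most $\delta$ then all of them are at most $\varepsilon$. In particular, along any sequence of landscapes satisfying \eqref{A} with the same $L$, either all five tend to zero or none does.}

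\medskip
We call such a sequence \emph{simple} if all five tend to zero. Theorem 1 follows from five estimates. In them, and throughout, $C$ and $c$ are positive constants that depend only on $L$.

\medskip\noindent
{\bf Theorem 2.} {\it Assume \eqref{A}. Then, for every $N\ge1$:
\begin{itemize}
\item[(a)] $\Gamma\le4L\sqrt{\Smin}$. Moreover, for $0<t\le2L$, the probability that some local minimum $x$ has $|\cH(x)-E_0|\ge tN$ is at most $2\exp\{N(2\Smin-t^2/8L^2)\}$.
\item[(b)] $\Phi\le\Sigma\le\Phi+C\kappa^{1/12}$, and $\Phi\le\Delta/2$.
\item[(c)] $\Gamma\ge h(c\kappa^4)$, where $h(a)=\E\big(\tfrac12\sqrt a\,|\xi|-1\big)_+^2$ and $\xi$ is a standard Gaussian vector in $\R^2$.
\item[(d)] $\Delta^3\le C\big(\Gamma^{1/2}+\kappa^{1/12}\big)$.
\item[(e)] $\Gamma\le L\alpha$. Conversely, for all $0<\delta\le1$ and $\ell\ge1$,
\[
\alpha\le\delta+\frac C\delta\Big(\sqrt\Gamma+\frac{1+\Sigma e^{\ell}}{\ell}\Big).
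\]
\end{itemize}}

To deduce Theorem 1, note that $0\le\Smin\le\Sigma$ and $\kappa,\Delta\ge0$. The inequalities $\Gamma,\alpha\ge0$ are proved below. If $\Sigma$ or $\Smin$ is small, then $\Gamma$ is small by (a). If $\Gamma$ is small, then $\kappa$ is small by (c), because $h$ is increasing and positive on $(0,\infty)$, and then $\Delta$ is small by (d). If $\kappa+\Delta$ is small, then $\Sigma$ is small by (b). Finally, (e) shows that $\Gamma$ is small when $\alpha$ is, and that $\alpha$ is small when $\Sigma$ and $\Gamma$ are.

Parts (b)--(d) together rule out the scenario of rare samples: an exponentially large mean count always forces an extensive deviation of the typical ground state energy from $E_0$. In the opposite direction, (a) shows that in a simple sequence, with high probability, \emph{every} local minimum has energy $E_0+o(N)$.

\medskip
The rest of the paper proves Theorem 2. We begin with the consequences of stationarity. Under \eqref{A} the field has a $C^2$ version. Gaussian bounds for the suprema over unit cubes show that $V$ and its first two derivatives are bounded by $A_0(1+|x|)^{1/2}$, where the random variable $A_0$ has all moments. This bound justifies the differentiations under expectations and the zero-temperature limits below. Its dependence on $N$ plays no role.

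Write $W=\nabla^2V(0)$, and let $\varphi\ge0$ be a measurable functional of the field. The area formula for $F(x)=x+\nabla V(x)$ and the unit cube $Q$ reads
\[
\int_Q dw\sum_{x:\,F(x)=w}\varphi\big(V(x+\cdot)\big)
=\int dx\;{\bf 1}_{F(x)\in Q}\,|\det\nabla F(x)|\,\varphi\big(V(x+\cdot)\big).
\]
Take expectations. On the left, the mean of the sum does not depend on $w$. On the right, we translate $V$ by $x$ and use $\int{\bf 1}_{x+\nabla V(0)\in Q}\,dx=1$. This gives the Kac--Rice formula in the form
\begin{equation}\label{KR}
\E\sum_{x:\,\nabla\cH(x)=0}\varphi\big(V(x+\cdot)\big)=\E\big[\,|\det(I+W)|\,\varphi(V)\big].
\end{equation}
By Sard's theorem, almost every $w$ is a regular value of $F$. The minimizer of $\cH(x)-w\cdot x$ is unique for almost every $w$, since the minimum is concave in $w$. By stationarity both statements hold almost surely at $w=0$. Hence all stationary points are non-degenerate and $x_*$ is well defined.

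Let $\detp A=\det A$ if $A>0$, and $\detp A=0$ otherwise. Then $e^{N\Sigma}=\E|\det(I+W)|$ and $e^{N\Smin}=\E\detp(I+W)$. Since $x_*$ is one of the minima, $W_*=\nabla^2V(x_*)$ satisfies
\begin{equation}\label{dom}
\E\,\varphi(W_*)\le\E\big[\detp(I+W)\,\varphi(W)\big]\qquad(\varphi\ge0).
\end{equation}
For a general well $K>0$ the same argument gives $\E N_{\min}=\E\detp(K+W)/\det K$. There is always at least one minimum, so
\begin{equation}\label{one}
u(K):=\ln\E\detp(K+W)\ge\ln\det K\qquad(K>0).
\end{equation}

Next let $\langle\cdot\rangle$ be the Gibbs average with weight $e^{-\beta\cH}$. Completing the square shows that $\E\ln\int e^{-\beta(\cH(x)-w\cdot x)}dx-\beta|w|^2/2$ does not depend on $w$. Differentiating twice gives the tilt identity of \cite{SVBO},
\begin{equation}\label{tilt}
\beta\,\E\big(\langle xx^T\rangle-\langle x\rangle\langle x\rangle^T\big)=I .
\end{equation}
It uses only the stationarity of the potential, and not its Gaussian law. As $\beta\to\infty$, Laplace's method and Fatou's lemma give
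\begin{equation}\label{EG}
\E\,G_*\le I,\qquad G_*=(I+W_*)^{-1}.
\end{equation}
In particular $\alpha\ge0$.

We also need some properties of $S$. The covariance $\E W_{ij}W_{lm}=\int k_ik_jk_lk_m\,d\nu$ is symmetric in all four indices. Therefore $S$ is both the covariance operator of $W$ and its self-energy:
\[
\E[\tr(BW)\,W]=S(B)=\E[WBW].
\]
Write $\|B\|$ for the operator norm and $\|B\|_2$ for the Frobenius norm. The map $S$ preserves the order of symmetric matrices and $S(I)\le LI$, so $\|S(B)\|\le L\|B\|$ for real symmetric $B$. Also
\[
0\le[B]^2=\int(k\cdot Bk)^2d\nu\le\tr B^2S(I)\le L\|B\|_2^2 .
\]
Thus $S$ is self-adjoint for the Frobenius product, and its eigenvalues satisfy
\[
0\le\lambda_j\le L,\qquad\sum_j\lambda_j=\tr S(I)\le LN,\qquad\sum_j\lambda_j^2=\kappa N .
\]
Hence $\kappa,\Delta\le L^2$. Replacing $B$ by $(B^2)^{1/2}$ preserves $\|B\|_2$ and does not decrease $[B]$, so the largest eigenvalue of $S$ has an eigenvector $B\ge0$. Finally, the Gaussian shift formula is
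\begin{equation}\label{CM}
\E\big[\varphi(W)\,e^{\tr BW}\big]=e^{[B]^2/2}\,\E\,\varphi\big(W+S(B)\big).
\end{equation}

\medskip
Part (a) comes from log-concavity. Pr\'ekopa's theorem \cite{Prekopa} states that marginals of log-concave functions are log-concave. Since $\detp$ and the Gaussian density are log-concave, $u$ is concave on the space of symmetric matrices. Together with \eqref{one} this gives, for $\|Y\|<1$,
\begin{equation}\label{reflect}
u(I-Y)\le2u(I)-u(I+Y)\le2N\Smin-\ln\det(I+Y).
\end{equation}
At a stationary point, $\cH(x)=V(x)+\frac12|\nabla V(x)|^2$. The vector $\nabla V(0)$ has covariance $\Lambda$ and is independent of $(V(0),W)$, while $\E[V(0)W]=-\Lambda$. So for $|s|\le1/2L$, formula \eqref{KR} and a Gaussian shift give
\[
\E\sum_{\text{minima}}e^{s\cH(x)}=\det(I-s\Lambda)^{-1/2}\,e^{s^2\mathcal C(0)/2}\,e^{u(I-s\Lambda)} .
\]
Apply \eqref{reflect} with $Y=s\Lambda$, and use $-\frac12\ln(1-y)-\ln(1+y)\le-\frac12y+\frac32y^2$ for $|y|\le\frac12$. The result is
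\begin{equation}\label{mgf}
\E\sum_{\text{minima}}e^{s(\cH(x)-E_0)}\le\exp\big\{2N(\Smin+L^2s^2)\big\},\qquad|s|\le1/2L .
\end{equation}
Markov's inequality with $s=\pm t/4L^2$ gives the probability bound in (a). Keeping only the term $x=x_*$ and applying Jensen's inequality gives $\Gamma\le2\Smin/s+2L^2s$ for $0<s\le1/2L$. If $\Smin\le\frac14$ we let $s\to\sqrt{\Smin}/L$. Otherwise we use $\E\min\cH\le\E V(0)=0$, which gives $\Gamma\le L/2$. This proves (a).

\medskip
Part (b) requires a way of handling the modulus of the determinant for a Gaussian matrix with no invariance. The need for one was stressed in \cite{F}, where a supersymmetric representation was proposed; Kent-Dobias \cite{KD} has recently developed it for mean-field models. The determinant asymptotics of \cite{BBM} treat a bounded number of collective modes of $W$, and the free probability bounds of \cite{BBvH} require $\max_j\lambda_j$ to be small. Neither restriction holds in our setting.

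For the lower bound we replace the modulus by a phase. Let $W_\tau$, $0\le\tau\le1$, be Brownian motion in the symmetric matrices with $W_1=W$. Its generator is $\frac12\int\partial^2_{kk^T}\,\nu(dk)$, where $\partial_{kk^T}$ is the derivative in the direction $kk^T$. The determinant is affine along rank-one directions, so $\E\det(Z+W)=\det Z$ for every complex symmetric $Z$. Continuing \eqref{CM} to imaginary $B$, we obtain
\[
\E|\det(I+W)|\ \ge\ \Big|\E\big[\det(I+W)\,e^{i\tr BW}\big]\Big|=e^{-[B]^2/2}\,\big|\det\big(I+iS(B)\big)\big| .
\]
Hence $\Sigma\ge\Phi$. The bound $\Phi\le\Delta/2$ follows from $\ln(1+y^2)\le y^2$.

For the upper bound, first observe that the maximum in \eqref{Phi} does not change if it is taken over $0\le B\le tI$ with $t\ge1$. Indeed, let $B$ be a maximizer there, and put $Y=S(B)$ and $B'=Y(I+Y^2)^{-1}$, so that $0\le B'\le I$. The derivative of the braces in \eqref{Phi} in the admissible direction $B'-B$ is $2[B'-B]^2$, which must therefore vanish. So $S(B')=S(B)$ and $[B']=[B]$, and $B'$ is also a maximizer.

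We may assume $\kappa>0$, since otherwise $W=0$. Fix $\eta,\theta\in(0,1]$. If $X$ and $Y$ are real symmetric and $Y\ge\eta I$, then $\|(X+iY)^{-1}\|\le1/\eta$. Consequently $X\mapsto\ln|\det(X+iY)|$ is $\sqrt N/\eta$-Lipschitz in the Frobenius norm. Put $g(X)=\ln|\det(X+i\eta I)|$ and
\begin{equation}\label{m}
m=\max_X\Big\{\E\,g\big(I+S(X)+W\big)-\tfrac12[X]^2\Big\},
\end{equation}
where $X$ ranges over all real symmetric matrices. The maximum is attained, because the expression ignores the kernel of $S$ and tends to $-\infty$ on its orthogonal complement.

Split $W=W'+W''$ into independent parts, where $W'$ is the projection onto the eigenvectors of $S$ with $\lambda_j>\theta$. The number $n$ of these is at most $\kappa N/\theta^2$, and $\E\|W'\|_2^2\le\kappa N/\theta$. An $A$-Lipschitz function $\psi$ of a standard Gaussian vector satisfies $\E e^\psi\le e^{\E\psi+A^2/2}$ \cite{Ledoux}. Applying this to $W''$, and then using the Lipschitz bound to restore an independent copy of $W'$, we get for fixed $X$
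\[
\E\,e^{g(X+W'')}\le\exp\Big\{\E\,g(X+W)+\frac{\theta N}{2\eta^2}+\frac N\eta\sqrt{\kappa/\theta}\Big\}.
\]
Write $W'=S^{1/2}\zeta$ with $\zeta$ standard Gaussian in $n$ dimensions, and let $\psi(\zeta)=\E\,g(I+S^{1/2}\zeta+W)$, the expectation being over an independent $W$ only. By \eqref{m}, $\psi(\zeta)\le m+|\zeta|^2/2$. By the Lipschitz bound, $\psi(\zeta)\le m+A|\zeta|$ with $A=\sqrt{LN}/\eta$. Averaging these two inequalities with weights $1-\theta$ and $\theta$ gives
\[
\psi(\zeta)\le m+\theta A^2+\tfrac12(1-\theta/2)|\zeta|^2 .
\]
Since $|\det X|\le e^{g(X)}$, integration over $\zeta$ now yields
\begin{equation}\label{laplace}
\Sigma\le\frac mN+\frac{2L\theta}{\eta^2}+\frac{\sqrt{\kappa/\theta}}{\eta}+\frac{\kappa}{2\theta^2}\ln\frac2\theta .
\end{equation}

We estimate $m$ by the method of characteristics \cite{char}. For complex symmetric $Z$ with $\Im Z\ge\eta I$, let $G=(Z+W_\tau)^{-1}$ and $M(\tau,Z)=\E G$. Then $\|G\|\le1/\eta$ and $\Im G\le0$. For a real symmetric $B$ with $\|B\|_2=1$, the Gaussian Poincar\'e inequality gives
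\[
\E|\tr B(G-M)|^2\le L\,\E\|GBG\|_2^2\le L/\eta^4 .
\]
Summing over an eigenbasis of $S$ with weights $\lambda_j^2$, we obtain
\begin{equation}\label{var}
\E\|S(G-M)\|_2^2\le L\kappa N/\eta^4 .
\end{equation}
Let $X$ be a maximizer in \eqref{m} and put $Z_1=I+S(X)+i\eta I$. Solve
\[
\frac{dZ_\tau}{d\tau}=S(M_\tau),\qquad M_\tau=M(\tau,Z_\tau),
\]
backwards from $\tau=1$. The imaginary part of $Z_\tau$ increases as $\tau$ decreases, and $M$ is bounded and Lipschitz in $Z$. So the solution exists on $[0,1]$ and satisfies $\Im Z_\tau\ge\eta I$. Write $M_\tau=R_\tau-iP_\tau$ with real $R_\tau$ and $P_\tau$; then $0\le P_\tau\le I/\eta$. The first-order condition in \eqref{m} is $S(X)=S(R_1)$, and it implies $[X]=[R_1]$.

The form of the generator gives
\begin{gather*}
\frac{dM_\tau}{d\tau}=\E\big[G\,S(G-M_\tau)\,G\big],\\
\frac d{d\tau}\E\ln|\det(Z_\tau+W_\tau)|=\tfrac12\big([R_\tau]^2-[P_\tau]^2\big)-\tfrac12\Re\,\E\tr(G-M_\tau)S(G-M_\tau).
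\end{gather*}
Put $\epsilon=\sqrt{L\kappa}/\eta^4$. By \eqref{var}, the first equation implies $\|M_\tau-M_1\|_2\le\epsilon\sqrt N$, and the last term of the second is at most $\epsilon N$ in modulus. In particular $[R_\tau]^2-[R_1]^2\le2L\epsilon N/\eta$. Denote averages over $\tau\in[0,1]$ by a bar. Integrating the second equation and using the convexity of $[\,\cdot\,]^2$, we find
\[
m\le\ln|\det Z_0|-\tfrac12[\bar P]^2+2L\epsilon N/\eta,\qquad
Z_0=I+S(R_1-\bar R)+i\big(\eta I+S(\bar P)\big).
\]
Removing the term $S(R_1-\bar R)$ changes $\ln|\det Z_0|$ by at most $L\epsilon N/\eta$. Removing $i\eta I$ afterwards changes it by at most $\eta N$. What remains is the expression maximized in \eqref{Phi}, evaluated at $0\le\bar P\le I/\eta$. Therefore
\[
m/N\le\Phi+\eta+C\sqrt\kappa/\eta^5 .
\]
Substituting into \eqref{laplace} with $\eta=\min(1,\kappa^{1/12})$ and $\theta=\eta^3$ proves (b).

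\medskip
We now turn to the ground state, starting with a comparison principle. The Sudakov--Fernique inequality \cite{SF} states the following. If two Gaussian processes have the same mean function, and the increments of the first have smaller variances, then the first has the larger expected minimum. The increments of $V$ are
\[
\E\big(V(x+z)-V(x)\big)^2=z\cdot\Lambda z-D_\nu(z),\qquad
D_\nu(z)=\int d(k\cdot z)\,\nu(dk),
\]
where $d(t)=t^2-2(1-\cos t)\ge0$. Write $\Gamma(\nu)$ for the number defined in \eqref{Ga}; it makes sense for every finite $\nu$ with finite second moment. We claim that
\begin{equation}\label{mono}
D_\nu\ge D_{\nu'}\ \text{ on }\R^N\quad\Longrightarrow\quad\Gamma(\nu)\ge\Gamma(\nu').
\end{equation}
Let $V'$ and $\Lambda'$ correspond to $\nu'$. Add to $V$ an independent linear term $w'\cdot x$, where $w'$ is centered Gaussian with covariance $\Lambda'$. Likewise add to $V'$ a linear term with covariance $\Lambda$. Completing the square and using stationarity, we see that the two expected minima become $N\Gamma(\nu)-\frac12\tr(\Lambda+\Lambda')$ and $N\Gamma(\nu')-\frac12\tr(\Lambda+\Lambda')$. The first field now has the smaller increments, and \eqref{mono} follows.

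Taking $\nu'=0$ gives $\Gamma\ge0$. This is the zero-temperature form of the replica-symmetric bound \cite{Guerra}. Apply it to the stationary field $V+s\tr(B\nabla^2V)$, where $\|B\|\le1$ and $s\in\R$. The spectral measure of this field is $(1-s\,k\cdot Bk)^2\nu(dk)$. Using $x_*$ as a trial point and $\int|k|^6d\nu\le LN$, we get
\[
E_0+s\tr S(B)-\tfrac12s^2LN\ \le\ E_0+N\Gamma+s\,\E\tr BW_* .
\]
Optimizing over $s$ shows that the ground state energy controls the mean Hessian at the ground state:
\begin{equation}\label{hess}
\big|\E\tr BW_*-\tr S(B)\big|\le N\sqrt{2L\Gamma}\qquad(\|B\|\le1).
\end{equation}

\medskip
To prove (c) we compare $V$ with a sum of $N$ plane waves. We first show that for any unit vectors $e_1,\dots,e_N$ and any $a>0$,
\begin{equation}\label{wavegap}
\Gamma\Big(a\sum_{j=1}^N\delta_{e_j}\Big)\ge h(a).
\end{equation}
Add the waves one at a time. Let $U$ be the sum of those already added, and let $e$ be the next direction. For $p\in\R^2$ put
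\[
\phi(p)=-\frac1\beta\,\E_U\ln\int\exp\Big\{-\beta\big(\tfrac12|x|^2+U(x)+p_1\cos(e\cdot x)+p_2\sin(e\cdot x)\big)\Big\}dx .
\]
Then $|\nabla\phi|\le1$. With $\mathrm{Var}$ denoting the Gibbs variance,
\[
(\partial_{p_1}^2+\partial_{p_2}^2)\phi=-\beta\,\E_U\big[\mathrm{Var}\cos(e\cdot x)+\mathrm{Var}\sin(e\cdot x)\big]\ge-\beta\,\E_U\mathrm{Var}(e\cdot x),
\]
because $y\mapsto e^{iy}$ is $1$-Lipschitz. When $p$ is uniform on a circle centered at the origin, the whole potential is stationary. So by \eqref{tilt} the circular average of the right-hand side equals $-1$.

Let $\chi(r)$ be the average of $\phi(p)+|p|^2/4$ over $|p|=r$. We have just shown that $(r\chi')'\ge0$, so $\chi'\ge0$. Also $\chi'(r)\ge r/2-1$. Hence $\chi(r)-\chi(0)\ge(r/2-1)_+^2$. Taking $p=\sqrt a\,\xi$ gives
\[
\E\,\phi(\sqrt a\,\xi)-\phi(0)+a/2\ge h(a).
\]
The new wave increases $\tr\Lambda$ by $a$. So as $\beta\to\infty$ the left-hand side tends to the increment of $N\Gamma$. Summing the $N$ increments proves \eqref{wavegap}.

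It remains to find suitable directions, assuming $\kappa>0$. Put $\hat k=k/|k|$ and $\pi(dk)=|k|^4\nu(dk)$. The measure $\pi$ has mass at most $LN$, and
\begin{equation}\label{frame}
\int(e\cdot\hat k)^2\,\pi(dk)=e\cdot S(I)e\le L\qquad(|e|=1).
\end{equation}
For a measure $\pi'\le\pi$ let $\mathcal E(\pi')=\iint(\hat k\cdot\hat k')^4\,d\pi'd\pi'$, so that $\mathcal E(\pi)=\kappa N$. By \eqref{frame}, removing a part of mass $b$ lowers $\mathcal E$ by at most $2Lb$. Set
\[
R^2=4L^2/\kappa,\qquad \vartheta^2=\kappa/8L^2,\qquad b=\kappa/8L .
\]
Since $\pi(|k|>R)\le LN/R^2$, the restriction $\pi_0$ of $\pi$ to $|k|\le R$ has $\mathcal E(\pi_0)\ge\kappa N/2$.

Suppose that $\pi'\le\pi_0$ has $\mathcal E(\pi')\ge\kappa N/4$. Then some unit vector $e$ satisfies $\int(e\cdot\hat k)^4d\pi'\ge\kappa/4L$. By \eqref{frame}, the region $|e\cdot\hat k|<\vartheta$ contributes at most $\vartheta^2L=b$ to this integral. So the cap $|e\cdot\hat k|\ge\vartheta$ has $\pi'$-mass at least $b$. Remove from $\pi'$ a measure of mass exactly $b$ carried by this cap. This lowers $\mathcal E$ by at most $\kappa/4$, so starting from $\pi_0$ the step can be performed $N$ times.

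We obtain measures $\pi_1,\dots,\pi_N$ of mass $b$, with $\sum_{j\ge1}\pi_j\le\pi_0$. If $\pi_j$ lies in the cap around $e$, the vector $v_j=b^{-1}\int\operatorname{sgn}(e\cdot\hat k)\,\hat k\,d\pi_j$ has length between $\vartheta$ and $1$. Put $e_j=v_j/|v_j|$.

The function $q(s)=s^2/(1+s)$ is convex and increasing on $s\ge0$, and $q(\lambda s)\ge\min(\lambda,\lambda^2)\,q(s)$. Moreover $c_0\,q(t^2)\le d(t)\le2q(t^2)$ for an absolute constant $c_0>0$. Using these facts and Jensen's inequality,
\[
D_\nu(z)\ge\frac{c_0}{R^2}\sum_{j=1}^N\int q\big((\hat k\cdot z)^2\big)d\pi_j
\ge\frac{c_0b}{R^2}\sum_{j=1}^Nq\big((v_j\cdot z)^2\big)
\ge\frac{c_0b\vartheta^4}{2R^2}\sum_{j=1}^Nd(e_j\cdot z).
\]
The last prefactor equals $c\kappa^4$. Now \eqref{mono} and \eqref{wavegap} give (c).

\medskip
For (d) we use a second variational problem, whose solution selects a stiffer well with no collective instability. Maximize
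\[
\Psi(B)=\tr\big[S(B)-\ln\big(I+S(B)\big)\big]-\tfrac12[B]^2
\]
over $0\le B\le I$. Let $B_1$ be a maximizer in \eqref{kD} and let $t=\Delta/L^3\le1$. Since $y-\ln(1+y)\ge y^2/2-y^3/3$ for $y\ge0$,
\begin{equation}\label{Psilow}
\max\Psi\ge\Psi(tB_1)\ge N\Big(\frac{t^2\Delta}2-\frac{t^3L^3}3\Big)=\frac{N\Delta^3}{6L^6}.
\end{equation}
Let $B$ maximize $\Psi$, and put $Y=S(B)$ and $B'=I-(I+Y)^{-1}$. Then $0\le B'\le\frac L{1+L}I$. The derivative of $\Psi$ at $B$ in a direction $T$ is $\tr(B'-B)S(T)$. Taking $T=B'-B$ shows, as before, that $S(B')=S(B)$, so we may replace $B$ by $B'$. The gradient of $\Psi$ then vanishes at $B$, and every direction $T\ge0$ is admissible.

Put $O=(I+Y)^{-1/2}\le I$. The second-order condition is
\begin{equation}\label{second}
\|OS(T)O\|_2^2\le[T]^2\qquad\text{for all }T\ge0 .
\end{equation}
Consider the field $\tilde V(x)=V(Ox)$. It satisfies \eqref{A} with the same $L$. Its Hessian at the origin is $OWO$, and its covariance operator is $\tilde S(X)=OS(OXO)O$. Since $X\mapsto OXO$ is a contraction for the Frobenius norm, $\tilde\kappa\le\kappa$.

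Let $X\ge0$ be an eigenvector of $\tilde S$ for its largest eigenvalue $\lambda$. With $T=OXO$, inequality \eqref{second} reads $\lambda^2\le\lambda$. So all eigenvalues of $\tilde S$ lie in $[0,1]$, and $\tilde\Delta=0$. Part (b), applied to $\tilde V$, now gives
\[
u(I+Y)\le\ln\det(I+Y)+\ln\E|\det(I+OWO)|\le\ln\det(I+Y)+CN\kappa^{1/12}.
\]
On the other hand, \eqref{hess}, Jensen's inequality, \eqref{dom} and \eqref{CM} give
\[
\tr Y-N\sqrt{2L\Gamma}\le\E\tr BW_*\le\ln\E\big[\detp(I+W)\,e^{\tr BW}\big]=\tfrac12[B]^2+u(I+Y).
\]
Combining the last two displays, $\Psi(B)\le CN(\Gamma^{1/2}+\kappa^{1/12})$. With \eqref{Psilow} this proves (d).

\medskip
Part (e) is a quantitative version of the picture, familiar from the functional renormalization group \cite{FRG}, in which dimensional reduction is destroyed by jumps of the ground state. Let $z=x-x'$ be the difference of two independent Gibbs samples. Integration by parts in $x$ gives $\langle x\cdot\nabla\cH\rangle=N/\beta$. Gaussian integration by parts gives
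\[
\E\langle V\rangle=-\beta\,\E\langle\mathcal C(0)-\mathcal C(z)\rangle,\qquad
\E\langle x\cdot\nabla V\rangle=\tfrac\beta2\,\E\langle z\cdot\nabla\mathcal C(z)\rangle .
\]
By \eqref{tilt}, $\frac\beta2\E\langle zz^T\rangle=I$. Since $\cH=\frac12x\cdot\nabla\cH-\frac12x\cdot\nabla V+V$, these identities combine to
\begin{equation}\label{sumrule}
\E\langle\cH\rangle-E_0=\frac N{2\beta}+\frac\beta4\,\E\Big\langle\int\omega(k\cdot z)\,\nu(dk)\Big\rangle,\qquad
\omega(t)=t^2+t\sin t-4(1-\cos t).
\end{equation}
The left-hand side is at least $N\Gamma$, and $\omega(t)\le\min(2t^2,t^4/6)$. So for any $r>0$, the inner integral is at most $Lr^2|z|^2/6$ when $|z|\le r$, and it is at most $2L|z|^2$ always. By Laplace's method and Fatou's lemma,
\[
\liminf_{\beta\to\infty}\tfrac\beta2\,\E\big\langle|z|^2{\bf 1}_{|z|\le r}\big\rangle\ge\E\tr G_*=N(1-\alpha).
\]
As $\frac\beta2\E\langle|z|^2\rangle=N$, the region $|z|>r$ carries at most $N\alpha$ in the limit. Thus $\Gamma\le Lr^2/12+L\alpha$, and letting $r\to0$ gives $\Gamma\le L\alpha$.

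For the converse put $Y=S(I)$, $\epsilon=\sqrt{2L\Gamma}$ and $\Xi=I-\E G_*$. Then $\Xi\ge0$ by \eqref{EG}, and $\tr\Xi=N\alpha$. For $s>0$ apply \eqref{dom} to
\[
\varphi(W)=\frac{|\det(I+W-sY)|}{\det(I+W)}\;e^{s\tr W-s^2\tr Y/2}\qquad(I+W>0).
\]
By \eqref{CM} with $B=sI$, we get $\E\varphi(W_*)\le\E|\det(I+W)|=e^{N\Sigma}$. Let $\sigma_j\ge0$ be the eigenvalues of $G_*Y$. Jensen's inequality and \eqref{hess} give
\[
-\E\sum_j\ln|1-s\sigma_j|\ \ge\ s(\tr Y-\epsilon N)-\tfrac12s^2LN-N\Sigma .
\]
Integrate this against $ds/s^2$ over $[e^{-\ell},1]$. Fubini's theorem applies because $-\ln|1-s\sigma|\ge-s\sigma$. For every $\sigma\ge0$,
\[
-\int_{e^{-\ell}}^1\ln|1-s\sigma|\,\frac{ds}{s^2}\le(\ell+C_0)\,\sigma,\qquad
C_0=\int_0^\infty\big(-\ln|1-y|-y\big)_+\frac{dy}{y^2}<\infty .
\]
Since $\E\sum_j\sigma_j=\tr Y-\tr Y\Xi\le LN$, we conclude that
\begin{equation}\label{YXi}
N^{-1}\tr Y\Xi\le\epsilon+(C+\Sigma e^\ell)/\ell .
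\end{equation}
Let $\Pi$ be the spectral projection of $Y$ onto $[0,\delta]$. Then $I-\Pi\le Y/\delta$, so $\tr(I-\Pi)\Xi\le\delta^{-1}\tr Y\Xi$. On the range of $\Pi$ we use $G_*\ge I-W_*$ and \eqref{hess}:
\[
\tr\Pi\Xi\le\E\tr\Pi W_*\le\tr\Pi Y+\epsilon N\le(\delta+\epsilon)N .
\]
Adding the two bounds and using \eqref{YXi} proves (e). Theorems 1 and 2 are now established. \hfill$\square$

\medskip
We close by showing how the criterion is evaluated. Suppose that $S(B_0)=\rho B_0$ for some matrix with $b_0I\le B_0\le I$, where $b_0>0$ is independent of $N$. Then $\rho$ is the largest eigenvalue of $S$, because $B_0$ is not orthogonal to any non-zero $B\ge0$. Hence
\[
b_0^2\,\rho(\rho-1)_+\le\Delta\le\rho(\rho-1)_+ .
\]
Under \eqref{A}, such a sequence is therefore simple if and only if $\kappa\to0$ and $\limsup\rho\le1$.

If $B_0=I$, then $[B]^2\ge\tr S(B)^2/\rho$, and the maximum in \eqref{Phi} is attained at a multiple of the identity. We find $\Phi=0$ for $\rho\le1$, and
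\[
\Phi=\tfrac12\big(\rho^{-1}-1+\ln\rho\big)\qquad(\rho>1).
\]
With $\rho=f''(0)/\mu^2$ this is the complexity found in \cite{F}. By (b), it gives $\Sigma$ up to $o(1)$ whenever \eqref{A} holds, $S(I)=\rho I$ and $\kappa\to0$.

For an example with no rotational symmetry, take any unit vectors $k_1,\dots,k_n$ with $\sum_ak_ak_a^T=(n/N)I$, and let $\nu=(\rho N/n)\sum_a\delta_{k_a}$ with $\rho>0$ fixed. The resulting sum of plane waves with Gaussian amplitudes is simple if and only if
\[
\rho\le1\qquad\text{and}\qquad\frac N{n^2}\sum_{a,a'}(k_a\cdot k_{a'})^4\to0 .
\]
The diagonal terms show that the second condition fails when $n=O(N)$. For such $n$ the Larkin energy is wrong by an extensive amount however weak the disorder is. This agrees with the absence of a trivial phase found in \cite{waves} for random wave vectors.

Finally, consider an elastic manifold with $n$ components on a vertex-transitive graph $\Omega$ of bounded degree, so that $N=n|\Omega|$. The well is $K_\Omega\otimes I_n$, where $K_\Omega$ is a fixed mass $\mu>0$ plus the non-negative graph Laplacian. Each vertex carries an independent isotropic potential with covariance $nf(|z|^2/2n)$, where $f$ is completely monotone, $f''(0)>0$ and $f'''(0)$ is finite. After the change of variables, $\nu$ is the sum over vertices $v$ of the images of the single-site measure under $k\mapsto K_\Omega^{-1/2}e_v\otimes k$, and \eqref{A} holds. Direct substitution shows that $B_0=\mu K_\Omega^{-1}\otimes I_n$ is an eigenvector of $S$, and that
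\[
\rho=\Big(1+\frac2n\Big)f''(0)\,\frac{\tr K_\Omega^{-2}}{|\Omega|},\qquad
\kappa=\frac3n\Big(1+\frac2n\Big)f''(0)^2\sum_{v'}\big((K_\Omega^{-1})_{vv'}\big)^4 .
\]
The last sum is bounded above and below by positive constants. So the manifold is simple if and only if $n\to\infty$ and $\limsup f''(0)\tr K_\Omega^{-2}/|\Omega|\le1$. This is the Larkin condition of \cite{FLD,BBM,BK}, obtained here with no restriction on how the volume grows relative to $n$.

To conclude, for stationary Gaussian disorder in a quadratic well satisfying \eqref{A}, the mean number of stationary points is subexponential exactly when the replica-symmetric ground state energy is correct to leading order, and exactly when the response of the ground state is asymptotically harmonic. The fourth spectral moments decide which alternative occurs. These results concern statics at zero temperature. We have not determined the typical number of stationary points in the glassy phase, and we have not studied relaxation dynamics.

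\end{document}
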